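# A Linear-Time Algorithm for the Minimum Weight Branching Problem in Planar and Minor-Free Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a digraph with $n$ nodes, $m$ arcs, and real arc weights. An *$r$-branching* (or *arborescence*) is a spanning tree of $G$ directed towards the node $r$. Gabow, Galil, Spencer, and Tarjan showed in 1986 that a minimum weight $r$-branching can be found in $O(m+n\log n)$ time.

We give a deterministic $O(n+m)$-time algorithm for planar digraphs and, more generally, for digraphs that exclude a fixed minor. For bounded-degree digraphs from a subgraph-closed class with separators of size $O(n^{1-\eta})$, $\eta>0$, we obtain the same bound in expectation. In both cases the optimum weights for all $n$ roots are computed at once. Weights are only added, subtracted, and compared, and no embedding or decomposition has to be supplied.

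**Keywords** Branching · Arborescence · Planar graph · Excluded minor · Primal-dual algorithm · Linear time

## 1 Introduction

We write $VG$ for the node set of a digraph $G$ and $AG$ for its arc set, and put $n:=|VG|$, $m:=|AG|$. For a node $r$, an *$r$-branching* is a set of $n-1$ arcs that contains a directed path from every node to $r$. (Trees directed away from $r$ are handled by reversing all arcs.) We consider the following problem:

(BR) Given $G$ and weights $w\colon AG\to\mathbb R$, compute for every node $r$ the minimum weight $\mathrm{opt}(r)$ of an $r$-branching ($\infty$ if there is none). For one prescribed $r$ with finite $\mathrm{opt}(r)$, also construct an optimal $r$-branching.

Branchings are the basic special case of Schrijver's *bibranchings* [20], in which one side of the bipartition is a single node. Babenko's scaling algorithm for bibranchings [3] runs a variant of the branching algorithm at each scale and pays a logarithmic factor for its data structures. That paper ends by asking whether its bound can be improved, and takes the $O(m+n\log n)$ bound for branchings as the model. Here we ask whether the logarithm is needed for branchings themselves.

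The classical method is due to Chu and Liu [5] and Edmonds [10]. Tarjan [22] implemented it in $O(m\log n)$ time, and Gabow, Galil, Spencer, and Tarjan [12] in $O(m+n\log n)$ time. For integer weights on a word RAM, Mendelson, Tarjan, Thorup, and Zwick [17] obtained $O(m\log\log n)$ time, or $O(m\sqrt{\log\log n})$ with randomization.

Problem (BR) contains both undirected minimum spanning trees and single-source shortest paths with non-negative lengths. Both are solvable in linear time in planar graphs, by Cheriton and Tarjan [4] and by Henzinger, Klein, Rao, and Subramanian [13], respectively. Both results extend to graphs with an excluded minor [16, 23]. For shortest paths, the $n\log n$ bound has recently been beaten in all sparse digraphs [8, 9]. These results do not transfer directly to branchings, since the known reduction (see [11]) uses $O(\log n)$ successive shortest path computations. We know of no earlier linear bound for branchings, even for planar digraphs and a single root.

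We work on a RAM in which weights are added, subtracted, and compared at unit cost. Minors, degrees, and separators of a digraph refer to its underlying simple undirected graph.

**Theorem 1** *Given $h$ and a digraph with no $K_h$ minor, problem (BR) can be solved deterministically in $h^{O(1)}(n+m)$ time. In particular, it is solvable in linear time in planar digraphs.*

Call a class of graphs *separable* if it is closed under subgraphs and, for some fixed $\eta\in(0,1)$, every $N$-node member has $O(N^{1-\eta})$ nodes whose deletion leaves components with at most $2N/3$ nodes.

**Theorem 2** *For every fixed separable class of bounded degree, problem (BR) can be solved by a randomized algorithm that is always correct and takes $O(n+m)$ expected time.*

Theorem 2 covers, for example, subgraphs of grids and $k$-nearest-neighbor graphs in fixed dimension, for fixed $k$ [18]. No coordinates are needed.

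The obstacle is that the contraction method sorts, as observed in [12]. When started at the center of a bidirected star, it selects the arcs leaving the center in order of weight. Hence a faster heap cannot help, even on trees. We proceed in three steps.

1. We show that two arcs per node determine the answer, so the order of contractions is never needed.
2. We compute these arcs by simulating the contraction method in a hierarchy of regions. Each region runs slightly ahead of its surroundings and returns to an earlier state if it is interrupted.
3. We construct a suitable hierarchy in linear time.

The idea of working ahead inside a region comes from [13], and rollback is standard in optimistic simulation [14]. The difficulty specific to branchings is that there is no common clock, such as the distance from a source. Contracted sets stop and resume their growth, and a single contraction may affect many regions.

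Section 2 fixes notation. Section 3 describes the contraction process and extracts optimal branchings from it. Section 4 presents the simulation, and Sect. 5 bounds its running time. Section 6 constructs the hierarchies and completes the proofs. Section 7 lists open questions.

## 2 Preliminaries

We may assume that $G$ is weakly connected and $n\ge2$. Delete loops and keep only a lightest arc from each set of parallel arcs. Since every branching has $n-1$ arcs, a common shift makes the weights non-negative. Finally, add the reverse of every arc with a weight exceeding the sum of the old weights. An optimal $r$-branching uses a new arc only if the old digraph has no $r$-branching.

These steps take linear time and preserve the underlying simple graph. From now on $G$ is strongly connected and $w\ge0$. We fix an arbitrary *start node* $t$.

We use the usual weak duality for branchings.

**Lemma 1** *Let $y$ assign non-negative numbers to non-empty node sets, and suppose that*
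$$\sum\big(y(X): a\text{ leaves }X\big)\le w(a)\quad\text{for all }a\in AG. \tag{2.1}$$
*Then $\mathrm{opt}(r)\ge\sum(y(X): r\notin X)$ for every node $r$.*

*Proof* Sum (2.1) over the arcs of an $r$-branching. Every non-empty set not containing $r$ is left by one of these arcs. □

A *stack* $\sigma$ is a sequence of disjoint non-empty node sets, called *blocks*. The last one is the *top* block. To *touch* a node $v$ means the following:

– if $v$ lies in no block, push $\{v\}$ as the new top block;

– otherwise, merge the block of $v$ with all blocks above it.

The *restriction* $\sigma|U$ is obtained by intersecting the blocks with $U$ and dropping the empty ones. Touching $v\in U$ in $\sigma$ touches $v$ in $\sigma|U$. Any other touch either preserves $\sigma|U$ or changes it as a touch of some node of $U$ would. If $\sigma$ is initially empty and $U\ne\emptyset$, then $\sigma|U$ changes at most $2|U|-1$ times.

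A *region* is a non-empty set $R\subseteq AG$, and $VR$ is the set of ends of its arcs. A node of $VR$ is *shared* if it is also incident with an arc outside $R$. Let $b(R)$ be the number of shared nodes. The *boundary* $\partial R$ consists of the shared nodes, together with $t$ if $t\in VR$. Put $\mathrm{int}\,R:=VR-\partial R$. Note that $Q\subseteq R$ implies $\partial R\cap VQ\subseteq\partial Q$.

For $K\ge1$, a *$K$-hierarchy* is a sequence $\mathcal R_0,\dots,\mathcal R_L$ of partitions of $AG$ into regions with the following properties (logarithms are binary):

(H1) $\mathcal R_0$ consists of singletons, each partition refines or equals the next, and $\mathcal R_L$ is the first one equal to $\{AG\}$.

(H2) $\sum(b(R):R\in\mathcal R_i)\le 2m/4^i$.

(H3) $\log|R|\le K\cdot1.2^i$ for all $R\in\mathcal R_i$.

For $i<L$ there are at least two regions, and each has a shared node. In particular $4^{L-1}\le m$. It follows that
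$$\beta_i:=\sum\big(|\partial R|:R\in\mathcal R_i\big)\le 4m/4^i\qquad(0\le i\le L). \tag{2.2}$$
Thus a hierarchy can be stored as a tree of size $O(m)$.

## 3 Algorithm

The following process is the growth path method of [12]. We state it for an arbitrary region $R$, so that the rest of the digraph acts only through $\partial R$.

A *state* consists of a stack $\sigma$ on $VR$, a set of *fired* arcs of $R$, and a *slack* for each unfired arc of $R$. Initially the stack is empty, no arc is fired, and slacks equal weights. An unfired arc of $R$ is *live* if its tail is in the top block. The *trace* is $\sigma|\partial R$. The state is *exposed* if the stack is empty or its top block meets $\partial R$.

A *run* of $R$ is a finite sequence of the following moves.

– RAISE$(\mu)$, where $\mu>0$ and no live arc has slack less than $\mu$: subtract $\mu$ from the slacks of all live arcs.

– FIRE$(a)$, where $a$ is live and has zero slack: mark $a$ as fired and touch its head.

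– INPUT$(v,a)$, where the state is exposed, $v\in\partial R$, and touching $v$ changes the trace: touch $v$.

In the last two moves, $a$ is the *label* of the move. The label of an INPUT is arbitrary. It will name the outside arc responsible for the move.

**Lemma 2** *Let $H$ be the undirected graph on $VR$ whose edges are the arcs of $R$ and all pairs of nodes of $\partial R$. Throughout a run of $R$:*

(i) *each block is connected in $H$, and consecutive blocks are adjacent in $H$;*

(ii) *no fired arc leaves the top block;*

(iii) *the raises made while some arc is live total at most $w(R)$.*

*Proof* A pushed node is adjacent in $H$ to the previous top block, if there is one, and a merge unites consecutive blocks. This gives (i). By induction, the head of a fired arc lies in the block of its tail or in the next block above, which gives (ii). A raise by $\mu$ with a live arc decreases the sum of slacks by at least $\mu$, which gives (iii). □

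For the rest of this section let $R=AG$. Then $\partial R=\{t\}$, and the only possible INPUT is the one that pushes $t$. A run is *complete* if its final stack is the single block $VG$. Fix a complete run.

The *leader* of a block is its earliest pushed node. For $v\ne t$, the *discovery arc* $f(v)$ is the arc whose firing pushes $v$. The discovery arcs form a tree directed away from $t$, and the words "parent" and "descendant" refer to this tree. The *closing arc* $e(v)$ is the arc whose firing makes $v$ cease to be a leader.

While $v$ is a leader, its parent lies in the block immediately below that of $v$. So $e(v)$ is also the label of the move that first puts both ends of $f(v)$ in one block. During the same period, the blocks from that of $v$ upwards consist of $v$ and the nodes pushed after it, and the parents of the latter nodes lie in these blocks. This yields two properties.

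(P1) The tail of $e(v)$ is $v$ or a descendant of $v$, and its head was pushed before $v$.

(P2) A top block with leader $v$ contains the parent of each of its nodes other than $v$.

Given a root $r$, we build an arc set $B_r$ from $f$ and $e$ alone. Let $P_t$ be the tree path from $t$ to $r$, and mark its nodes. Scan the nodes so that parents precede children. When an unmarked node $v$ is met, mark the tree path from $v$ to the tail of $e(v)$, and let $P_v$ be this path followed by the arc $e(v)$. Let $B_r$ be the union of the paths obtained.

The marked set is always closed under taking parents. Hence the marked tree paths partition $VG$, and the construction takes $O(n)$ time.

Let $y(X)$ be the total amount of the raises made while $X$ is the top block.

**Lemma 3** *$B_r$ is a minimum weight $r$-branching, and $\mathrm{opt}(r)=\sum(y(X):r\notin X)$.*

*Proof* Each node other than $r$ has one outgoing arc in $B_r$, and $r$ has none. By (P1), a path $P_v$ with $v\ne t$ leads into a path whose first node was pushed before $v$. So every node reaches $P_t$, and hence $r$.

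By Lemma 2(ii), a set left by an arc $a$ can be the top block only while $a$ is live. Slacks are non-negative, so (2.1) holds. Before a discovery or closing arc is fired, its ends are never in a common block. For such an arc, (2.1) is therefore an equality. Thus $w(B_r)$ is the sum, over all $X$, of $y(X)$ times the number of arcs of $B_r$ leaving $X$.

Consider a moment when $X$ is the top block, and let $v$ be its leader. By (P2), every marked tree path meeting $X$ either contains $v$ or starts at some $u\in X-\{v\}$.

In the second case $u$ is no longer a leader, so all arcs of $P_u$ are already fired. By Lemma 2(ii), $P_u$ stays in $X$.

The one marked tree path containing $v$ cannot return to $X$ after leaving it, by (P2). Together with its closing arc, it therefore has at most one arc leaving $X$. If $r\in X$, this path is $P_t$, and it has no such arc.

Hence $w(B_r)\le\sum(y(X):r\notin X)$, and Lemma 1 finishes the proof. □

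**Lemma 4** *Given $f$ and $e$, problem (BR) can be solved in $O(n)$ time.*

*Proof* Put $\pi(v):=\sum(y(X):v\in X)$. By Lemma 3, $\mathrm{opt}(r)=w(B_t)+\pi(t)-\pi(r)$, so it suffices to find $\pi$ up to an additive constant.

For $v\ne t$, let $u$ and $x$ be the tails of $f(v)$ and $e(v)$. When an arc is fired, the total raise received so far by its tail equals its weight. The node $u$ receives nothing between the firings of $f(v)$ and $e(v)$, and afterwards $u$ and $x$ lie in one block. Therefore
$$\pi(u)-w(f(v))=\pi(x)-w(e(v)).$$
When blocks $X_i,\dots,X_p$ are merged, the pairs $\{u,x\}$ of the leaders of $X_{i+1},\dots,X_p$ link each of $X_i,\dots,X_{p-1}$ with $X_p$. By induction the $n-1$ pairs form a spanning tree on $VG$, and one traversal solves the equations. □

## 4 Lazy Simulation

Our task is now to find $f$ and $e$ for some complete run without listing its moves in order.

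In a run of $R$, call a raise *public* if it is made in an exposed state. The *time* is the total amount of the public raises so far. An *event* is a move that changes the trace. It is either an *input* or, if it is a firing, an *output*. Moves other than public raises and events are *silent*. Every non-silent move ends in an exposed state.

The *log* of a run lists its events, each with its time, kind, label, and resulting trace. It has fewer than $2|\partial R|$ entries. The *record* of an arc lists, with labels, the changes of the stack restricted to the two ends of the arc. It has at most three entries. The records of a complete run give $f$ and $e$ immediately.

The next lemma says that a region and its surroundings affect each other's stacks only through events.

**Lemma 5** *Consider a run of $R$ and a region $Q\subseteq R$. Let $U,U'$ be the sets $VQ$ and $VR-\mathrm{int}\,Q$, in either order.*

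(i) *A block that meets both $U$ and $U'$ meets $\partial Q$.*

(ii) *Suppose that a node of $U$ is touched while the stack is empty or its top block meets $U$. If $\sigma|\partial Q$ does not change, then neither does $\sigma|U'$. If $\sigma|\partial Q$ changes as by touching $v\in\partial Q$, then so does $\sigma|U'$.*

*Proof* We have $U\cap U'=\partial Q$, and the graph $H$ of Lemma 2 has no edge between $U-U'$ and $U'-U$. Hence (i) follows from Lemma 2(i).

Claim (ii) is clear for a push. Suppose that blocks $X_i,\dots,X_p$ are merged. Both $X_i$ and $X_p$ meet $U$. If at most one of the merged blocks meets $U'$, neither restriction changes.

Otherwise let $X_k$ and $X_l$ be the lowest and the highest of them that meet $U'$. The block $X_k$ meets $U$, because either $k=i$ or $X_k$ is adjacent to $X_{k-1}\subseteq U-U'$. Similarly, $X_l$ meets $U$. By (i), both meet $\partial Q$. So $\sigma|\partial Q$ changes, and the nodes whose touch produces this change are those of $X_k\cap\partial Q$. Touching any of them has the required effect on $\sigma|U'$. □

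A *simulator* for $R$ is a deterministic data structure that is either *ready* or *busy*. It has a *delay* $\delta\in[0,\infty]$, which is $0$ when it is busy. Initially it is ready and $\delta=\infty$. Informally, a ready simulator promises that no output is due for the next $\delta$ units of time. There are two operations.

– TICK is allowed if $\delta<\infty$. It lasts $\delta$ units of simulated time and may return an output $(v,a)$, where $v\in\partial R$ and $a$ is a label.

– SEND$(\mu,v,a)$ is allowed if the simulator is ready, $\mu\in[0,\delta]$ is finite, $v\in\partial R$, and touching $v$ changes the current trace. It lasts $\mu$ units and supplies the input $(v,a)$.

Here the *current trace* results from touching, in order, the nodes of all previous inputs and outputs. A *history* is a sequence of allowed operations starting from the initial state. It has an elapsed time and a log, in which each event is dated at the end of its operation. We require the following.

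(S1) Each output changes the current trace and leaves the simulator ready.

(S2) If a SEND leaves the simulator busy, the subsequent TICKs that bring it to a ready state return no output.

(S3) Suppose that a history has elapsed time $\theta$ and ends in a ready state with delay $\delta$. For each finite $\mu\in[0,\delta]$ there is a run of $R$ with the same log that ends in an exposed state at time $\theta+\mu$. A query READ$(\mu)$ returns the records of this run.

All simulators are *persistent*: an operation creates a new version and leaves the old one intact. We give three constructions.

**Single arcs.** If $R=\{a\}$, then $\partial R=VR$ by strong connectivity. The simulator stores the actual state and record, and is always ready. Its delay is the slack of $a$ if $a$ is live, and $\infty$ otherwise. TICK raises by the delay and fires $a$. SEND raises by $\mu$ and performs the input. Zero raises are skipped. Properties (S1)–(S3) are immediate.

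**Joining two simulators.** Let $R$ be the disjoint union of regions $Q_1,Q_2$ with simulators $M_1,M_2$, called *children*, and let $\delta_1,\delta_2$ be their delays. Put $D:=\partial Q_1\cup\partial Q_2$. Then $\partial R\subseteq D$ and $D\cap VQ_j=\partial Q_j$.

The simulator JOIN$(M_1,M_2)$ keeps a version of each child and a stack $\tau$ on $D$, initially empty. For each child it also keeps a *lag* $\lambda_j$, initially zero, which is the time not yet reported to that child. Child $j$ is *active* if the top block of $\tau$ meets $\partial Q_j$. When the join is ready, its delay is the minimum of $\delta_j-\lambda_j$ over the active children, or $\infty$ if there are none.

We use two subroutines.

– ADVANCE$(\mu)$ adds $\mu$ to the lag of each active child.

– NOTIFY$(j)$ follows a touch of $\tau$ with label $a$, and does nothing unless $\tau|\partial Q_j$ has changed. In that case it picks a node $v_j\in\partial Q_j$ whose touch produces this change and applies SEND$(\lambda_j,v_j,a)$ to $M_j$. It then sets $\lambda_j:=0$ and ticks $M_j$ as long as $M_j$ is busy.

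On SEND$(\mu,v,a)$, the join calls ADVANCE$(\mu)$, touches $v$ in $\tau$, and notifies both children.

On a TICK in a ready state, the join performs one or more *rounds*:

1. Choose an active child $j$ minimizing $\delta_j-\lambda_j$, and call ADVANCE with this amount.
2. Tick $M_j$ once, and then as long as it is busy. Set $\lambda_j:=0$.
3. If $M_j$ returned an output $(v,a)$, touch $v$ in $\tau$ and notify the other child.

The join stops after the first round at whose end the top block of $\tau$ meets $\partial R$. If this round changed $\tau|\partial R$, the join returns the corresponding output, with label $a$.

These two procedures may be long, so they are executed in slices. Each operation of the join performs one operation on a child and suspends the procedure just before the next such operation. (A SEND may finish without any.) While a procedure is suspended the join is busy, and the next TICK resumes it.

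Finally, READ$(\mu)$ queries child $j$ with argument $\lambda_j+\mu$ if it is active, and $\lambda_j$ otherwise.

**Lemma 6** *JOIN$(M_1,M_2)$ is a simulator for $R$. In particular, the amount chosen in Step 1 is always finite.*

*Proof* A touch that changes $\tau|\partial R$ makes the top block meet $\partial R$, so its round is the last one. This gives (S1), and (S2) is clear.

Consider a moment when the join is ready or is about to start a round, and assume inductively that all previous advances were finite. By (S1) and (S2) for the children, the current trace of $M_j$ is $\tau|\partial Q_j$. Also $\lambda_j\le\delta_j$, and all calls to the children have been allowed.

Let $\mu\ge0$ be finite and at most $\delta_j-\lambda_j$ for each active $j$. List the advances and touches made so far, append ADVANCE$(\mu)$, and call this list the *schedule*. An item *concerns* child $j$ if it is an advance during which $j$ is active, or a touch that changes $\tau|\partial Q_j$.

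The elapsed time of $M_j$ plus its lag equals the sum of the advances concerning $j$. Apply (S3) to $M_j$ with its lag after the appended advance. We get a run $\rho_j$ whose events are the touches concerning $j$. Before, between, and after these events, the public raises of $\rho_j$ have the same totals as the advances concerning $j$. Drop zero advances, and subdivide advances and raises. We may then assume that the non-silent moves of $\rho_j$ correspond one to one, in order, to the items concerning $j$.

No silent move precedes the first event of $\rho_j$. Cut each maximal stretch of silent moves at its last exposed state. Call the first part the *sequel* of the preceding move. The second part can be non-empty only if an output follows, and we call it the *prelude* of that output.

We build a run of $R$ by following the schedule. For each item, first perform its prelude, if any. Then perform the item itself as a RAISE, FIRE, or INPUT. Then perform its sequels in the children it concerns, all of which are active at that point. We claim that the following holds after every item and every sequel:

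(∗) The state restricts to the current states of $\rho_1$ and $\rho_2$. The stack $\sigma$ satisfies $\sigma|D=\tau$, with $\tau$ taken at the same point of the schedule. Either $\sigma$ is empty or its top block meets $D$.

Under (∗), Lemma 5(i) shows that the top block meets $VQ_j$ exactly when $j$ is active. We check each kind of move.

*Advances.* The live arcs of $R$ are those of the active children. So the raise is allowed and has the prescribed effect.

*Preludes and sequels.* These start when their child $j$ is active, and the top block meets $VQ_j$ throughout. A silent firing is thus allowed in $R$. By Lemma 5(ii) with $U=VQ_j$, it changes nothing outside $\mathrm{int}\,Q_j$. During a silent raise the top block lies in $\mathrm{int}\,Q_j$, by Lemma 5(i). Hence no arc of the other child is live, and the raise is allowed and silent in $R$. At the end of a sequel the top block meets $\partial Q_j$ again.

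*Outputs of child $j$.* The firing is allowed for the same reason. By Lemma 5(ii) with $U=VQ_j$, it changes $\sigma|D$ as Step 3 changes $\tau$. By Lemma 5(ii) with $U'=VQ_{3-j}$, it changes the stack of the other child exactly as the input supplied by NOTIFY does, or not at all if no input is supplied.

*Inputs of $R$.* The join was ready, so the state is exposed and the move is allowed. Lemma 5(ii), applied with $U'=VQ_1$ and with $U'=VQ_2$, gives the required effect on both children.

This proves (∗). The public raises of the constructed run are the advances made while $\tau$ is empty or its top block meets $\partial R$. If the join is ready, these are exactly the durations of its operations and the final $\mu$. The logs and records agree by construction, and the last state is exposed. This proves (S3).

It remains to check finiteness. In a first round, the amount chosen is the delay of the join, which is finite. Before a later round, the top block of $\tau$ misses $\partial R$. If the minimum were infinite, we could take $\mu>w(R)$ above. Throughout this last advance the top block of $\sigma$ would lie in $\mathrm{int}\,R$. By strong connectivity some arc leaves such a block. This arc belongs to $R$ and is live by Lemma 2(ii). That contradicts Lemma 2(iii). □

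**Looking ahead.** Let $M$ be a simulator for $R$. The simulator AHEAD$(M)$ serves the same region and needs about half as many operations.

It keeps a *confirmed* version $M'$ of $M$. It may also keep a *tentative* version $M''$, obtained from a ready $M'$ by one TICK that returned no output. Let $\delta'$ and $\delta''$ be their delays. If there is no tentative version, AHEAD$(M)$ has the status and delay of $M'$. Otherwise it is ready, with delay $\delta'+\delta''$. To *confirm* $M''$ means to make it the new $M'$.

A TICK does the following:

1. Confirm the tentative version, if there is one.
2. Tick $M'$. If this gives an output, return it. If the new delay is infinite, stop.
3. If $M'$ is busy, tick it again and return the output, if any. Otherwise compute the result of ticking $M'$ while keeping $M'$ itself. Store this result as $M''$ if there was no output, and discard it if there was one.

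On SEND$(\mu,v,a)$, if $M''$ exists and $\mu>\delta'$, replace $\mu$ by $\mu-\delta'$ and confirm $M''$. Otherwise discard $M''$, if it exists. In either case, pass the SEND to the confirmed version. The query READ$(\mu)$ selects its version and argument by the same rule.

**Lemma 7** *AHEAD$(M)$ is a simulator for $R$.*

*Proof* If $\delta'<\mu\le\delta'+\delta''$, then $\delta''>0$, so $M''$ is ready. Hence all operations applied to versions of $M$ are allowed. The history of $M'$ has the same log and elapsed time as that of AHEAD$(M)$.

Property (S3) follows from (S3) for $M'$ when $\mu\le\delta'$, and from (S3) for $M''$ otherwise. An output ends the operation and leaves $M'$ ready, which gives (S1). After a SEND, the operation in which $M'$ first becomes ready confirms nothing further and leaves AHEAD$(M)$ ready. This gives (S2). □

## 5 Complexity Analysis

For a simulator $M$, let $N(M)$ be the maximum length of a history, $T(M)$ the maximum total running time of a history, and $W(M)$ the maximum running time of one operation. For a single arc, $N\le4$ and $T,W=O(1)$.

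**Lemma 8** *The simulator $M=\mathrm{JOIN}(M_1,M_2)$ for $R$ can be implemented so that*
$$\begin{aligned}
N(M)&\le N(M_1)+N(M_2)+2|\partial R|,\\
W(M)&\le\max(W(M_1),W(M_2))+O(\log|R|),\\
T(M)&\le T(M_1)+T(M_2)+O(N(M)\log|R|).
\end{aligned}$$

*Proof* A history of $M$ induces one history of each child. Each TICK performs exactly one operation on a child. Each of the fewer than $2|\partial R|$ SENDs performs at most one. It remains to do the other work of an operation persistently in $O(\log|R|)$ worst-case time.

Number the nodes of $\tau$ in the order of pushing, so that blocks are intervals. Use balanced search trees to store the numbering and the first numbers of the blocks. For each $E\in\{\partial Q_1,\partial Q_2,\partial R\}$, store also the pushed nodes of $E$, ordered by number. Membership in $E$ is tested in a fixed sorted array.

A push takes $O(1)$ insertions. A merge starting at number $k$ is one split, which removes the block starts greater than $k$. It changes $\tau|E$ exactly when the first node of $E$ numbered at least $k$ exists and lies in a different block from the last pushed node of $E$. The former node then describes the change. The top block meets $E$ exactly when it contains the last pushed node of $E$.

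With path copying [7], these operations are persistent and take $O(\log|R|)$ time, since $|D|\le2|R|$. The rest of a version consists of $O(1)$ numbers and pointers: the children, the lags, the pending messages, and the position in the suspended procedure. □

**Lemma 9** *The simulator $\widehat M=\mathrm{AHEAD}(M)$ for $R$ satisfies*
$$\begin{aligned}
N(\widehat M)&\le N(M)/2+4|\partial R|,\\
W(\widehat M)&\le2W(M)+O(1),\\
T(\widehat M)&\le T(M)+2|\partial R|\,W(M)+O(N(\widehat M)).
\end{aligned}$$

*Proof* Fix a history of $\widehat M$. The operations leading to the confirmed version form one history of $M$. Call them *useful*. There are at most $N(M)$ of them, and they take at most $T(M)$ time.

Call an operation of $\widehat M$ *ordinary* if it is not the last one and neither it nor its successor carries an event. Since there are fewer than $2|\partial R|$ events, at most $4|\partial R|$ operations are not ordinary.

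If a TICK stops at an infinite delay, its successor can only be a SEND. If it discards its second tick of $M$, its successor is either a SEND or a TICK that repeats the discarded tick and returns the output. Hence an ordinary operation makes two ticks of $M$, and both are confirmed by the end of the next operation. This bounds $N(\widehat M)$.

By the same reasoning, a tick of $M$ that is not useful occurs only in the last operation or in an operation whose successor carries an event. There are at most $2|\partial R|$ such ticks, which bounds $T(\widehat M)$. The bound on $W(\widehat M)$ is immediate. □

**Theorem 3** *Given a strongly connected loopless digraph with non-negative weights and a $K$-hierarchy for it, problem (BR) can be solved deterministically in $O(K^3m)$ time.*

*Proof* For each $R\in\mathcal R_i$, $i\ge1$, combine the simulators of its subregions in $\mathcal R_{i-1}$ by a balanced binary tree of joins, and apply AHEAD to the result. By (H3), the tree has at most $\ell_i:=\lceil K\cdot1.2^i\rceil$ layers of joins, and each join has overhead $O(\ell_i)$ per operation.

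In each layer, taken over all trees of level $i$, the boundaries have total size at most $\beta_{i-1}$. They are computed by merging sorted lists, keeping for each boundary node the number of its incident arcs in the region. So the setup takes $O(\sum_i\ell_i\beta_{i-1})=O(Km)$ time.

Let $N_i$ and $T_i$ be the sums of $N$ and $T$ over the simulators for $\mathcal R_i$, and let $W_i$ be the maximum of $W$. By Lemma 8, the sum of $N$ over any layer of joins at level $i$ is at most $N_i':=N_{i-1}+2\ell_i\beta_{i-1}$. Lemmas 8 and 9 give
$$\begin{aligned}
N_i&\le N_i'/2+4\beta_i,\\
W_i&\le2W_{i-1}+O(\ell_i^2),\\
T_i&\le T_{i-1}+O\big(\ell_i^2N_i'+\beta_i(W_{i-1}+\ell_i^2)\big),
\end{aligned}$$
with $N_0,T_0=O(m)$ and $W_0=O(1)$.

By (2.2), the first line gives $2^iN_i\le2^{i-1}N_{i-1}+O(Km\cdot0.6^i)$. Hence $N_i$ and $N_i'$ are $O(Km/2^i)$. The second line gives $W_i/2^i\le W_{i-1}/2^{i-1}+O(K^2\cdot0.72^i)$, so $W_i=O(K^22^i)$. Therefore $T_i\le T_{i-1}+O(K^3m\cdot0.72^i)$, and $T_L=O(K^3m)$.

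Apply SEND$(0,t,\cdot)$ to the simulator for $AG$, and tick it until its delay is infinite. This takes at most $T_L$ time. Then call READ$(\mu)$ with $\mu>w(AG)$. The query visits each of the $O(m)$ simulators once.

By Lemma 2(iii), the run provided by (S3) contains a raise with a non-empty stack and no live arc. By Lemma 2(ii), no arc of $G$ then leaves the top block, so this block is $VG$. Thus the run is complete. Its records give $f$ and $e$, and Lemma 4 applies. □

## 6 Constructing the Hierarchy

Condition (H3) permits very large regions. This lets us build hierarchies from the bottom up, without computing balanced separators. In auxiliary undirected graphs we speak of *vertices* and *edges*.

### 6.1 Excluded Minors

Assume $h\ge4$. By the theorem of Kostochka [15] and Thomason [24], there is an integer $d=O(h\sqrt{\log h})$ such that every simple $K_h$-minor-free graph with $N$ vertices has at most $dN$ edges. Such a graph has a vertex order in which each vertex has at most $2d$ later neighbors.

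We use the contraction of heavy stars from [6], with an added test that limits the growth of clusters. We also group vertices with equal neighborhoods, as in [19].

**Lemma 10** *If $G$ has no $K_h$ minor, an $O(d^3)$-hierarchy can be constructed deterministically in $d^{O(1)}m$ time.*

*Proof* For a level $i$ with more than one region, let $J$ be the bipartite graph joining each region to its shared nodes. It is connected and has at most $\beta:=2m/4^i$ edges. We maintain the property that $J$ has no $K_h$ minor. At level $0$ this holds because $J$ is a subdivision of the underlying multigraph of $G$.

Let $s_i$ be the maximum size of a region of level $i$, and put
$$\varepsilon:=\frac1{16d(d+4^d+1)},\qquad\gamma:=\frac{16dm}{\varepsilon\beta}.$$

*Step 1: clusters.* Set aside the node vertices of $J$ of degree greater than $1/\varepsilon$. There are at most $\varepsilon\beta$ of them. Give each other node vertex a *mass* equal to its degree, and give each region $R$ mass $2|R|$. Degrees do not exceed masses, and the total mass is at most $4m$.

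We group the remaining vertices into connected clusters, starting with singletons. Let $\Omega$ be the number of edges between distinct clusters. While $\Omega>\varepsilon\beta$, perform the following phase.

Each cluster $X$ that has a neighbor chooses one to which it has the most edges, say $\omega(X)$. Applying the vertex order above to the contracted graph gives $\sum_X\omega(X)\ge\Omega/(2d)$. Call $X$ *eligible* if its mass is at most $\gamma\,\omega(X)$. The ineligible clusters contribute at most $4m/\gamma<\Omega/(4d)$ to the sum, so the eligible ones contribute at least $\Omega/(4d)$.

The digraph of choices has out-degrees at most one, so it can be properly 3-colored in linear time. Take the color whose eligible clusters contribute most, and merge each of them into the cluster it chose.

A phase decreases $\Omega$ by at least $\Omega/(12d)$, so there are $O(d\log(1/\varepsilon))=O(d^2)$ phases. In one phase a cluster gains mass at most $\gamma$ per edge leaving it. Hence the maximum mass grows by a factor of at most $1+\gamma$.

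*Step 2: regions.* Let $Z$ consist of the nodes set aside and the node ends of the edges between distinct clusters. Then $|Z|\le2\varepsilon\beta$, and every component of $J-Z$ lies within a cluster. If $Z=\emptyset$, there is one component and the next level is $\{AG\}$.

Otherwise contract the components. There are at most $\beta$ of them, and each has a non-empty neighborhood in $Z$.

There are at most $(d+4^d)|Z|$ distinct neighborhoods, by the following standard argument. Take one component for each neighborhood and process these in turn. If the current one has two neighbors that are not yet joined, contract it so as to join them by an edge. This produces a simple minor on $Z$, so at most $d|Z|$ components are used. Every other neighborhood is a non-empty clique of this minor, and the vertex order shows that there are at most $4^d|Z|$ such cliques.

Split the components with each given neighborhood into groups of $8d$, with at most one smaller group. The unions of the regions in each group form $\mathcal R_{i+1}$. The new incidence graph is obtained by keeping one component per group and deleting the nodes that are no longer shared. It is therefore a minor of $J$, and its number of edges is at most
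$$d\Big(\frac{\beta}{8d}+(d+4^d)|Z|+|Z|\Big)\le\frac\beta4.$$
This proves (H2).

Moreover, $s_{i+1}\le8d\max(2s_i,1/\varepsilon)(1+\gamma)^{O(d^2)}$ and $\log(1+\gamma)=O(d+i)$. Hence $\log s_i=O(d^3i^2)$, which gives (H3).

With bucket sorting, each phase takes $O(\beta)$ operations on numbers of $O(d+\log m)$ bits, and so does Step 2. Summing over the levels gives the time bound. □

Theorem 1 follows from Lemma 10 and Theorem 3.

### 6.2 Separable Classes of Bounded Degree

Contractions may now increase the density, so we replace heavy stars by local clustering. The next lemma uses the random scales of Spielman and Teng [21], the push procedure of Andersen, Chung, and Lang [2], and the sharp drop argument of Andersen and Chung [1]. We include a proof because the overhead must not depend on the size of the whole graph.

The *volume* of a vertex set is the sum of its degrees.

**Lemma 11** *Fix $\varepsilon\in(0,1)$. Let $z$ be a power of two, and put $\Lambda:=\log z+3$, $\varphi:=\varepsilon/4$, $\alpha:=\varphi^2/(200\Lambda)$. Let $\Gamma$ be a loopless multigraph with no isolated vertices and at most $\beta$ edges. Suppose that there is a set $F$ of at most $\alpha\varepsilon\beta/8$ edges such that every component of $\Gamma-F$ has volume at most $z$ in $\Gamma$.*

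*Then, without knowing $F$, one can partition the vertices into sets of size at most $8z/\alpha$, with at most $\varepsilon\beta$ edges between distinct sets, in $O(\beta\Lambda^4)$ expected time.*

*Proof* We repeatedly remove vertex sets. Degrees and volumes refer to the current graph. Call a set *good* if the number of edges leaving it is at most $\varphi$ times its volume.

While more than $\varepsilon\beta/2$ edges remain, make the following *attempt*. Pick a random end $v$ of a uniformly random edge. Pick $k\in\{0,\dots,\Lambda-1\}$ with probability $2^{-k-1}$, doing nothing with the leftover probability, and put $\xi:=2^{-k-1}$.

Start with the vector $p:=0$ and the unit vector $g$ at $v$. While some non-isolated vertex $u$ has $g(u)\ge\xi\deg u$, move an $\alpha$ fraction of $g(u)$ to $p(u)$. Distribute the rest evenly along the edges at $u$, adding it to $g$ at their other ends.

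At the end, put $q(u):=p(u)/\deg u$. Remove the largest good set of the form $\{q\ge\theta\}$, $\theta>0$.

A step at $u$ adds at least $\alpha\xi\deg u$ to $p$. So the steps take $O(1/(\alpha\xi))$ time, and the support of $p$ has volume at most $1/(\alpha\xi)\le8z/\alpha$. Including the sorting of the support, an attempt takes $O(\Lambda^2/\alpha)=O(\Lambda^3)$ expected time.

When the attempts end, the remaining vertices become singletons. The removed volumes total at most $2\beta$. Hence at most $2\beta\varphi+\varepsilon\beta/2=\varepsilon\beta$ edges join distinct sets. It remains to show that, whatever happened before, an attempt removes expected volume at least $1/(32\Lambda)$. The expected number of attempts is then $O(\beta\Lambda)$.

Consider a random walk from $v$ that stops before each step with probability $\alpha$. Let $p^*$ be the distribution of its last vertex, and put $q^*:=p^*/\deg$. For our random $v$, each step uses a uniformly random edge. So the walk uses an edge of $F$ with probability at most $|F|/(\alpha\varepsilon\beta/2)\le1/4$. Hence, with probability at least $1/2$ over $v$, the distribution $p^*$ puts mass at least $1/2$ on a set of volume at most $z$.

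Fix such a $v$. The vertices with $q^*\ge1/(4z)$ carry mass at least $1/4$. Grouping them by powers of two gives a $k\in\{0,\dots,\Lambda-1\}$ with
$$\mathrm{vol}\{q^*\ge2^{-k}\}\ge V_0:=\frac{2^k}{8\Lambda}.$$
Suppose that this $k$ is picked. Each step preserves the property that $p^*-p$ is the stopping distribution of walks started from $g$. At the end $g\le\xi\deg$, and the degree vector is stationary. Thus $q\ge q^*-\xi$, and $\mathrm{vol}\{q\ge\xi\}\ge V_0$.

The total sent from $u$ along each of its edges is $(1-\alpha)q(u)/\alpha$, and the net amount leaving any set is at most $1$. So for $X=\{q\ge\theta\}$, the drops of $q$ along the edges leaving $X$ total at most $2\alpha$. If $X$ is not good, at least $\varphi\,\mathrm{vol}(X)/2$ of these edges have a drop of at most $4\alpha/(\varphi\,\mathrm{vol}(X))$. Lowering $\theta$ by this amount multiplies the volume by at least $1+\varphi/2$.

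Start from $\theta=\xi$ and lower it in this way as long as the set is not good. The total decrease is at most
$$\frac{4\alpha}{\varphi V_0}\Big(1+\frac2\varphi\Big)\le\frac{192\alpha\Lambda\xi}{\varphi^2}<\xi.$$
Volumes cannot grow forever, so we reach a good set with $\theta>0$ and volume at least $V_0$. The expected removed volume is therefore at least $\frac12\cdot2^{-k-1}V_0=1/(32\Lambda)$. □

**Lemma 12** *For a fixed separable class of bounded degree, an $O(1)$-hierarchy can be constructed in $O(m)$ expected time.*

*Proof* After the preparation in Sect. 2, each node is incident with at most $\Delta=O(1)$ arcs.

For every $x\ge1$, some $O(m/x^\eta)$ arcs can be deleted so that all weak components have at most $x$ nodes. Indeed, remove separators recursively from the larger components, charging $O(N^{-\eta})$ to each node of a component of size $N$. The charges of a node are bounded by a geometric series with sum $O(x^{-\eta})$. Then delete the arcs at the separator nodes. We use only the existence of this arc set.

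Put $\nu:=6/\eta$, choose an integer $c$ with $1.2^c\ge\nu$, and put $\varepsilon:=4^{-c}$. At stage $j=0,1,\dots$ we have a partition of $VG$ into weakly connected clusters of at most $s_j$ nodes, with at most $\beta:=\varepsilon^jm$ arcs between distinct clusters. Stage $0$ consists of singletons, and we stop when one cluster remains.

Let $\Gamma$ be the loopless multigraph obtained by contracting the clusters. Let $z$ be the least power of two that is at least $C(s_j/\varepsilon^j)^{2/\eta}$, where $C$ is a sufficiently large constant.

Take the arc set above for $x=z/\Delta$. Let $F$ consist of all edges of $\Gamma$ at clusters that contain an end of one of these arcs. Each component of $\Gamma-F$ is a single cluster or covers at most $x$ nodes, so its volume is at most $z$. Also
$$|F|=O(ms_j/z^\eta)=O(\beta z^{-\eta/2}).$$
Since $1/\alpha=O(\log z)$, this is at most $\alpha\varepsilon\beta/8$ for large $C$.

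Apply Lemma 11 and split its sets into connected components. This gives stage $j+1$, with $s_{j+1}\le8zs_j/\alpha\le z^3$. Therefore $\log s_{j+1}\le\nu\log s_j+O(j+1)$, and both $\log s_j$ and $\log z$ are $O(\nu^j)$. Stage $j$ takes $O(m\varepsilon^j\nu^{4j})$ expected time. These bounds sum to $O(m)$, because $\nu^4\le1.2^{4c}<4^c$.

For $j\ge1$ and $c(j-1)<i\le cj$, let $\mathcal R_i$ group the arcs by the stage-$j$ cluster of their tail. Stop at the first trivial partition. Each shared node of a region is the head of an arc leaving or entering its cluster. Hence $\sum_Rb(R)\le2\varepsilon^jm\le2m/4^i$. Finally, $\log|R|=O(\nu^j)=O(1.2^i)$. □

Theorem 2 follows from Lemma 12 and Theorem 3.

**Corollary 1** *For the digraph classes of Theorems 1 and 2, and within the respective time bounds, one can also compute*

(a) *a maximum weight acyclic arc set with at most one arc leaving each node (an optimum branching in the sense of [10]);*

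(b) *all distances from a given node, if the weights are non-negative.*

*Proof* Treat weak components separately, and first construct a $K$-hierarchy, which does not depend on the weights. Let $s$ be a new node in (a), and the given node in (b). For every $v\ne s$, add an arc $(v,s)$ of weight zero and a prohibitively heavy arc $(s,v)$.

Put both arcs into the regions of one fixed old arc at $v$. Each region grows at most fivefold and gains at most one shared node. So the singletons, followed by the enlarged partitions $\mathcal R_2,\mathcal R_3,\dots$ (or the trivial partition if $L=1$), form an $O(K)$-hierarchy. After a common shift of the weights, Theorem 3 applies.

For (a), use the negated original weights, find an optimal $s$-branching, and delete $s$. For (b), let $r$ be reachable from $s$. Every $r$-branching contains an $s$–$r$ path, and every such path extends to an $r$-branching by arcs of weight zero. Hence $\mathrm{opt}(r)$ is the distance from $s$ to $r$. □

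For excluded minors, part (b) is the known result of [13, 23].

## 7 Conclusions

Minimum weight branchings can be found in linear time in every proper minor-closed class, and in expected linear time in every separable class of bounded degree. The sorting done by the contraction method is unnecessary in these classes. The answer depends only on the discovery and closing arcs, and most moves of the method are invisible outside small regions.

Three questions are left open. Can Theorem 2 be made deterministic and extended to unbounded degrees? Is (BR) solvable in linear time in all digraphs? Our method does not apply to expanders, which have no $O(1)$-hierarchy, and a positive answer would include directed shortest paths. Finally, we have not treated bibranchings with two large sides. A linear bound for them in planar digraphs would include one for minimum weight edge covers in planar bipartite graphs.
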